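\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\COA}{C^{\sf OA}}
\newcommand{\CSS}{C^{\sf SS}}
\newcommand{\Cat}{\mathrm{Cat}}
\newcommand{\cl}[1]{\langle #1\rangle}
\DeclareMathOperator{\K}{\sf mincut}

\title{Robust Network Coding without Trusted Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Silva and Kschischang defend a multicast network against $w$ adversarial nodes by placing a trusted broadcasting device behind every node. If each sink has $\Lambda$ internally-disjoint paths from the source, they obtain rate $\Lambda-2w$ against an omniscient adversary and rate $\Lambda-w$ with a shared secret. We find how much parent diversity makes the devices unnecessary. In an acyclic network of diversity $d>2w$, rate $\min\{\Lambda-2w,\binom{d-2w+1}{2}\}$ is achievable against an omniscient adversary with no trusted nodes. Thus diversity $\sqrt{2\Lambda}+2w$ preserves the full rate. For fixed $w$ and large $\Lambda$, diversity $\sqrt{2\Lambda}-3$ does not always do so. Against a causal adversary, with keys shared only between source and sinks, the threshold for large $\Lambda$ is exactly $2w+1$. In that model every network, cyclic or not, supports rate $\Lambda/2^w-w2^{w-1}$ without trusted nodes, and the factor $2^w$ is optimal.
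\end{abstract}

\begin{IEEEkeywords}
adversarial nodes, broadcast transformation, error correction, multicast capacity, network coding, parent diversity.
\end{IEEEkeywords}

\section{Introduction}

An adversarial node in a coded network can send a different false packet to each of its children. After mixing, these packets may reach a sink as many independent errors, more than an end-to-end code can correct.

Wang, Silva and Kschischang~\cite{WSK} prevent this by a \emph{broadcast transformation}, in which every node transmits through a trusted node that copies one packet onto all outgoing links. With $w$ adversarial nodes, the transformed network supports rate $\Lambda-2w$ in the omniscient adversary (OA) model and rate $\Lambda-w$ in the shared secret (SS) model. Here $\Lambda$ is the least number of internally-disjoint paths from the source to a sink. They also prove that $\Lambda\ge d$ in an acyclic network of parent diversity $d$.

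Less is known without trusted nodes. Kosut, Tong and Tse~\cite{KTT} find the capacity of a class of planar networks with one sink and one adversarial node, and show that their cut-set bound is not tight in general. Tian \emph{et al.}~\cite{TJBK} achieve the erasure bound in every network, but require the source to share a secret with \emph{every} node. Shah, Rashmi and Ramchandran~\cite{SRR} and, recently, Sayyari and Langberg~\cite{SL} use product-matrix codes~\cite{RSK} for secret dissemination in networks whose nodes are all $d$-connected from the source. Their rates in that setting are at most $d$. The latter paper also treats less connected relays, at rates that depend on further structural properties. In general $\Lambda$ can be much larger than $d$, since sinks may be far better connected than relays.

This leads to the question studied here:
\begin{quote}
{\small\bf When can the rates $\Lambda-2w$ and $\Lambda-w$ be kept without any trusted node, and how much is lost otherwise?}
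\end{quote}

For the OA model, we show that an acyclic network of diversity $d>2w$ supports rate $\min\{\Lambda-2w,\binom{d-2w+1}{2}\}$ with zero error. The guarantee $d-2w$ that~\cite{WSK} derives from diversity thus becomes quadratic in $d$, up to the limit set by the sinks, and no longer needs trusted nodes. Conversely, one adversarial node can hold the capacity below $\binom{d+1}{2}+\sqrt{8\Lambda}$. For fixed $w$ and large $\Lambda$, this locates the diversity needed for rate $\Lambda-2w$ at $\sqrt{2\Lambda}$, up to an additive $O(w)$.

For the SS model we allow many time slots, assume that the adversary is causal, and permit cycles. If every node has $d>2w$ internally-disjoint paths from the source, the capacity equals the erasure bound, which is at least $\Lambda-w$. For $w<d\le 2w$, the worst-case loss as $\Lambda\to\infty$ is exactly a factor $\lfloor d/(d-w)\rfloor$. With no assumption on the relays it is exactly $2^w$.

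Several tools are borrowed. Our OA code passes product-matrix shares between relays as in~\cite{SRR,SL}, and differs in what is sent to the sinks. Our SS code floods short messages along all paths, as in Dolev's protocol~\cite{Dolev}. It verifies packets by checksums drawn after their arrival, as proposed by Dong, Curtmola and Nita-Rotaru~\cite{DCN}. The new ingredients are the converse constructions and the bounds on how many conflicting checksums a poorly connected relay must serve. The proofs of those bounds adapt ideas from important separators~\cite{Marx} and fault-tolerant reachability~\cite{BCR}.

Sec.~\ref{sec:prelim} fixes notation and Sec.~\ref{sec:model} describes the adversary. Secs.~\ref{sec:oa} and~\ref{sec:ss} give the codes for the two models. Sec.~\ref{sec:conv} constructs networks that limit every code, and Sec.~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

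\subsection{Graph Theory}

Let $\calG$ be a finite directed multigraph without loops. Its node set is $\calV$, every node is reachable from a node $s$, and $\calV'=\calV\setminus\{s\}$. We write $\Gamma^-(v)$ for the set of parents of $v$. Paths have no repeated nodes, and parallel edges give different paths. A path \emph{avoids} a set if none of its nodes, ends included, lies in the set. An \emph{in-tree} is a tree directed toward its root. Its \emph{leaf paths} run from the leaves to the root, and its \emph{branches} are the subtrees rooted at the parents of the root.

A set $X\subseteq\calV'$ \emph{blocks} $S\subseteq\calV'$ if it meets every path from $s$ to $S$. A \emph{fan} to $S$ is a family of paths from $s$ to distinct nodes of $S$ that share only $s$. By Menger's theorem, the largest size of a fan to $S$ equals the smallest size of a set blocking $S$. This number $r(S)$ is the rank function of a matroid on $\calV'$~\cite{Perfect,Mason}. We write $\cl{S}$ for the closure of $S$, and call $U$ a \emph{flat} if $\cl{U}=U$. Let $\partial U$ be the set of nodes of $U$ with a parent outside $U$. Clearly $\partial U$ blocks $U$. The following facts are standard.

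\medskip
\begin{lemma}\label{lem:flat}
Let $U$ be a flat.
\begin{enumerate}
\item If $X$ blocks $S$, then $S\subseteq\cl{X}$.
\item $|\partial U|=r(U)$ and $\cl{\partial U}=U$.
\item In a fan of size $r(U)$ to $U$, each path contains exactly one node of $\partial U$. It lies outside $U$ before that node and inside $U$ afterwards.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
A set that blocks $X$ also blocks $X\cup S$, which gives 1). Let $X$ be a smallest set blocking $U$. By 1) and a comparison of ranks, $U=\cl{X}$. By 1) again, every node outside $U$ is reached from $s$ by a path avoiding $X$, so its children in $U$ belong to $X$. Thus $\partial U\subseteq X$, and minimality gives 2). Finally, a path can enter $U$ only at $\partial U$, so 3) follows from 2).
\end{IEEEproof}

\subsection{Network Coding}

A multicast network $\calN=(\calG,s,\calT)$ has source $s$ and sinks $\calT\subseteq\calV'$. Let $\lambda(s,v)$ be the largest number of internally-disjoint $s,v$-paths. As in~\cite{WSK}, the \emph{diversity} $d(v)$ is the number of non-source parents of $v$ plus the number of edges from $s$ to $v$. Put
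\[
\Lambda=\min_{t\in\calT}\lambda(s,t),\qquad \Delta=\min_{t\in\calT}d(t),
\]
so that $\Delta\ge\Lambda$. We call $\calN$ \emph{$d$-diverse} if it is acyclic and $d(v)\ge d$ for all $v\in\calV'$. We call it \emph{$d$-connected} if $\lambda(s,v)\ge d$ for all $v\in\calV'$. The \emph{erasure bound} for $c$ nodes is
\[
E_c=\min_{t\in\calT}\ \min_{\substack{B\subseteq\calV'\setminus\{t\}\\ |B|\le c}}\K_{\calG-B}(s,t)\ \ge\ \Lambda-c .
\]

A session has $N$ slots, and in each slot every edge carries one of $q$ symbols. An honest node computes its outgoing symbols from those received in earlier slots, its private coins and its keys, if any. The source also knows a message $M$, uniform on a set $\Omega$. The rate is $N^{-1}\log_q|\Omega|$, and entropies are taken to base $q$. The code may depend on the topology.

\section{Untrusted Multicast Networks}\label{sec:model}

Fix $w\ge1$. The adversary controls a set $A\subseteq\calV'$ with $|A|\le w$, fixed for the session, and sends arbitrary symbols on the edges leaving $A$. Decoding fails if a sink outside $A$ does not recover $M$.

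In the \emph{OA model}, the adversary knows the message and the outcomes of all coins in advance. By averaging, we may then assume that the code is deterministic.

In the \emph{SS model}, the source shares an independent key with each sink. The adversary knows the code, the message, the keys of its own nodes, and every symbol sent on any edge up to and including the current slot. It has no other access to keys or coins. This causality, which is also assumed in~\cite{TJBK}, is essential to our SS code.

The capacities $\COA$ and $\CSS$ are the suprema of the rates at which the failure probability can be made arbitrarily small by a choice of $q$, $N$ and the code. They always refer to $\calN$ itself, with no trusted nodes added. Since the adversary can stay silent, both are at most $E_w$. Our benchmark is the following result.

\medskip
\begin{theorem}[{\cite[Prop.~5, Thms.~6 and~7]{WSK}}]\label{thm:wsk}
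After the broadcast transformation of all non-source nodes, rate $[\Lambda-2w]^+$ is achievable against an omniscient adversary, and rate $[\Lambda-w]^+$ is achievable with a shared secret. If $\calN$ is $d$-diverse, then $\Lambda\ge d$.
\end{theorem}
\medskip

Taking $\calT=\calV'$ shows that every $d$-diverse network is $d$-connected.

\section{$d$-diverse Networks}\label{sec:oa}

If every relay decodes the whole message, the rate is limited by the worst relay. In the next theorem a relay recovers only a share of the message.

\medskip
\begin{theorem}\label{thm:oa}
If $\calN$ is $d$-diverse and $d>2w$, then
\[
\COA\ \ge\ R\triangleq\min\Big\{\Delta-2w,\ \tbinom{d-2w+1}{2}\Big\},
\]
with zero error. In particular, $\COA\ge\Lambda-2w$ whenever $d\ge\sqrt{2\Lambda}+2w$.
\end{theorem}
\begin{IEEEproof}
Let $k=d-2w$. Choose $f_1,\dots,f_R$ among the $\binom{k+1}{2}$ symmetric polynomials $X^iY^i$ and $X^iY^j+X^jY^i$, where $i\ne j$ and $0\le i,j<k$. The polynomials $g_j(X)=f_j(X,X^k)$ have disjoint sets of monomials. Hence $\det(g_j(X_l))_{j,l\le R}$ is a nonzero polynomial over every field.

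Call the nodes of $\calV'$ and the edges leaving $s$ \emph{senders}. The senders of a node $v$ are its non-source parents and the edges from $s$ to $v$, so there are $d(v)$ of them. For a large prime $q$, we can give the senders distinct labels $\alpha_u\in\Fq$ such that the determinant is nonzero at every $R$ distinct labels.

The message is a polynomial $f$ in the span of $f_1,\dots,f_R$. A sender $u$ of $v$ transmits $f(\alpha_u,\alpha_v)$ if $v\notin\calT$, and $f(\alpha_u,\alpha_u^k)$ if $v\in\calT$. We show, in topological order, that every honest node $v$ learns $f(\alpha_v,Y)$, which is all it needs as a sender. By induction, at most $w$ of the symbols received by $v$ are wrong.

If $v\notin\calT$, then by symmetry these symbols are at least $k+2w$ evaluations of $f(\alpha_v,Y)$. This polynomial has degree less than $k$, so $v$ recovers it. If $v\in\calT$, then two distinct messages give the same symbol for at most $R-1$ senders. They therefore differ for at least $\Delta-R+1\ge2w+1$ senders, and $v$ recovers $f$ itself.

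Each edge is used once per message, so pipelining achieves rate $R$ in the limit. The last claim follows from $\Delta\ge\Lambda$ and $\binom{k+1}{2}\ge k^2/2$.
\end{IEEEproof}

\medskip
\begin{example}
Let $d=20$ and $w=2$, and let each sink have $140$ parents. Theorem~\ref{thm:oa} gives rate $136$. Theorem~\ref{thm:wsk} uses trusted nodes and gives $\Lambda-4$, which lies between $16$ and $136$.
\end{example}

\section{Arbitrary Networks}\label{sec:ss}

We now allow cycles and relays of any connectivity. Let $\Cat_{w+1}=\frac{1}{w+2}\binom{2w+2}{w+1}\le4^w$ be the Catalan number.

\medskip
\begin{theorem}\label{thm:ss}
Let $\calN$ be $d$-connected, with $d\ge1$.
\begin{enumerate}
\item If $d>w$, then $\CSS\ge E_w/\lfloor d/(d-w)\rfloor$. If $d>2w$, then $\CSS=E_w\ge\Lambda-w$, and no keys are needed.
\item In all cases, $\CSS\ge E_w/\Cat_{w+1}$.
\item If $d\le w$, then $\CSS\ge E_c/(d\,2^{w-d+1})$, where $c=w2^{2w-1}$.
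\end{enumerate}
In particular, every network satisfies
\[
\CSS\ge\max\Big\{\frac{\Lambda-w}{\Cat_{w+1}},\ \frac{\Lambda}{2^w}-w2^{w-1}\Big\}.
\]
\end{theorem}
\medskip

A poorly connected relay may hear several checksums and be unable to tell which is genuine. It will divide its outgoing capacity among them. The following definition bounds their number, at the price of giving up the relays that lie behind a small set $B(A)$.

\medskip
\begin{definition}\label{def:cover}
A \emph{$(c,L)$-cover} assigns to each $A\subseteq\calV'$ with $|A|\le w$ a set $B(A)\subseteq\calV'$ that blocks $A$ and has at most $c$ nodes. We require $m\le L$ whenever a node $v$ and sets $A_1,\dots,A_m$ of size at most $w$ satisfy:
\begin{enumerate}
\item[(i)] for each $i$, some $s,v$-path avoids $B(A_i)$;
\item[(ii)] no $s,v$-path avoids both $A_i$ and $A_j$, for $i\ne j$.
\end{enumerate}
\end{definition}
\medskip

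Note that a path from $s$ that avoids $B(A)$ also avoids $A$.

\subsection{From Covers to Codes}

\begin{lemma}\label{lem:code}
If $\calG$ has a $(c,L)$-cover, then $\CSS\ge E_c/L$. No keys are needed if $\Lambda>2w$.
\end{lemma}
\begin{IEEEproof}
Assume $k=E_c\ge1$. Fix integers $J>|\calV|$ and $\ell$, and a prime $q$. Put $K=k(J-|\calV|)$. The message is a matrix $M\in\Fq^{K\times\ell}$.

A \emph{packet} is a pair of row vectors $(x,y)\in\Fq^K\times\Fq^\ell$. It is \emph{valid} if $y=xM$. A \emph{tag} is a pair $(\theta,h)\in\Fq\times\Fq^K$, and a packet \emph{passes} it if $y\vec\theta=xh$, where $\vec\theta=(\theta,\dots,\theta^\ell)^T$. The source makes a \emph{true} tag by drawing a fresh uniform $\theta$ and setting $h=M\vec\theta$. Valid packets always pass a true tag. An invalid packet sent before $\theta$ is drawn passes with probability at most $\ell/q$.

The code has $J$ steps, each with three phases.
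\begin{enumerate}
\item The source makes a true tag. The tag is relayed along every path that starts at $s$, each path having its own slots.
\item Node $v$ \emph{lists} a tag $\gamma$ if there is a set $A'$, $|A'|\le w$, such that some $s,v$-path avoids $B(A')$ and all $s,v$-paths avoiding $A'$ delivered $\gamma$. Sets that witness different tags satisfy (i) and (ii), so at most $L$ tags are listed.
\item For each outgoing edge and each listed tag, $v$ sends a fresh, uniformly random linear combination of the packets that it received in earlier steps and that pass this tag. Zero packets fill the remaining places, up to $L$ per edge. The source sends uniformly random valid packets.
\end{enumerate}
After the last step, one more true tag $\gamma\in\Fq^{K+1}$ is relayed along all paths. For each sink it is accompanied by the symbol $\kappa_0+\sum_i\kappa_i\gamma_i$, where $(\kappa_0,\dots,\kappa_{K+1})$ is that sink's uniform key. A false tag carries a matching symbol with probability at most $1/q$ per path. The sink takes a tag whose symbol matches and solves $y=xM$ over the packets that pass it. If $\Lambda>2w$, it can instead take a majority over $2w+1$ internally-disjoint paths.

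Fix the adversarial set $A$ and a sink $t\notin A$. Choose $k$ edge-disjoint $s,t$-paths in $\calG-(B(A)\setminus\{t\})$. Each internal node of these paths is reached by a path avoiding $B(A)$. It is therefore honest and lists the true tag in every step, with witness $A$. These paths also bring the final true tag to $t$.

It remains to show that $t$ collects $K$ independent valid packets. We use the frontier argument of~\cite{Jaggi}. In each of the first $J-|\calV|$ steps, start one token on each of the $k$ paths, and move every started token one edge per step. All $K$ tokens reach $t$, and no two use the same edge in the same step. Initially the tokens hold valid packets whose $x$-parts form a basis of $\Fq^K$. A token that crosses an edge takes the packet sent on that edge for the true tag.

There are two kinds of bad event: an invalid packet passes a true tag drawn after it was sent, or a move destroys the basis. Consider the moves one at a time, and suppose that no bad event has occurred yet. The new packet is then uniform in a space of valid packets that contains the token's old packet. The old $x$-part lies outside the hyperplane spanned by the other tokens, so the new one lies in that hyperplane with probability $1/q$. A union bound shows that $t$ decodes except with probability $O(\ell/q)$, where the constant does not depend on $\ell$ or $q$.

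The session takes $JL\ell+O(1)$ slots, with the same convention. Taking $J$ large, then $\ell$, and then $q$ gives every rate below $k/L$.
\end{IEEEproof}

\subsection{Construction of Covers}

We use an auxiliary graph $\calG'$. Delete the edges entering $s$ and subdivide those leaving $s$. Then replace the incoming edges of each original node by a binary in-tree of new nodes. Every non-source node of $\calG'$ is either a \emph{spring}, whose only parent is $s$, or has at most two parents, neither of which is $s$. Paths between original nodes that do not enter $s$ correspond in $\calG$ and $\calG'$, and we identify them. In this subsection, ranks and flats refer to $\calG'$.

Let $\pi(u)$ be the first original node reached from $u$, with $\pi(u)=u$ if $u$ is original. For a flat $U$, the set $\pi(\partial U)$ has at most $r(U)$ nodes. A path from $s$ to an original node that avoids $\pi(\partial U)$ also avoids $\partial U$, and hence $U$.

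\medskip
\begin{lemma}\label{lem:cat}
For each node $v\ne s$ of $\calG'$, there is a family of at most $\Cat_{w+1}$ $s,v$-paths such that every flat $F$ with $r(F)\le w$ and $v\notin F$ is avoided by one of them. Consequently, $\calG$ has a $(w,\Cat_{w+1})$-cover.
\end{lemma}
\begin{IEEEproof}
A \emph{frame of order $j$} is a flat $U$ of rank $j$ together with an in-tree inside $U$ that has root $v$ and leaf set $\partial U$. By Lemma~\ref{lem:flat}, any $s,v$-path gives a frame of order $1$ on $\cl{v}$.

A leaf $x$ that is not a spring can be \emph{split} as follows. Let $S=(\partial U\setminus\{x\})\cup\Gamma^-(x)$ and $U'=\cl{S}$. The set $S$ blocks $U$ and contains a node outside $U$, so
\[
j<r(U')\le|S|\le j+1 .
\]
Thus $x$ has two parents, and there is a fan of size $j+1$ to $S$. No path of this fan has an internal node in $S$. Hence no path contains $x$, and the fan meets $U$ only in the end nodes $\partial U\setminus\{x\}$. Attach to the tree the two edges entering $x$ and the parts of the fan inside $U'$. By Lemma~\ref{lem:flat}, the result is a frame of order $j+1$. The leaf $x$ has been replaced by two leaves, and every other leaf has been \emph{prolonged} to a new leaf, possibly itself.

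A frame can also be \emph{completed}: use a fan to $\partial U$ to prolong all leaves to springs. Fix the initial frame, one way of performing each operation, and an order on the nodes.

There are $\Cat_{w+1}$ integer sequences $0=z_1\le\dots\le z_{w+1}$ with $z_j<j$. Each defines a path by the following procedure, run for $j=1,2,\dots$ on the current frame of order $j$. If $j=w+1$, first complete the frame. Mark unmarked leaves in the fixed order until $z_j$ leaves are marked; marks survive prolongation. Let $x$ be the first unmarked leaf. If $x$ is a spring, output the edge from $s$ to $x$ followed by the leaf path of $x$, and stop. Otherwise split $x$.

Given $F$, call a leaf \emph{clean} if its leaf path avoids $F$, and \emph{dirty} otherwise. Choose the $z_j$ successively so that only dirty leaves are marked and $x$ is always the first clean leaf. The output then avoids $F$. This choice is possible as long as a clean leaf exists, which we now check.

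Only clean leaves have been split, so no node of $F$ lies on two leaf paths. If all $j$ leaves were dirty, extending a fan to the leaves along the tree would give a fan of size $j$ to $F$. For $j=w+1$ this contradicts $r(F)\le w$. For $j\le w$ the fan ends in $F\cap U$, so $r(F\cap U)=r(U)$. This gives $U\subseteq F$, contradicting $v\notin F$.

For the cover, take $B(A)=\pi(\partial\cl{A})$. Condition (i) gives $v\notin\cl{A_i}$, so each $A_i$ is avoided by a path of the family. By (ii), these paths are distinct.
\end{IEEEproof}
\medskip

A larger set $B(A)$ brings the base of the exponential down to $2$.

\medskip
\begin{lemma}\label{lem:two}
If $\calN$ is $d$-connected and $1\le d\le w$, then $\calG$ has a $(w2^{2w-1},\,d\,2^{w-d+1})$-cover.
\end{lemma}
\begin{IEEEproof}
Given $A$, let $U_1=\cl{A}$, and let $U_{j+1}$ be the closure of $U_j$ together with all non-source parents of its nodes. The springs in $\partial U_j$ and the parents of the other nodes of $\partial U_j$ block this union. Hence $r(U_{j+1})\le2r(U_j)$. Put $A^*=U_{2w}$ and $B(A)=\pi(\partial A^*)$, so that $|B(A)|\le w2^{2w-1}$.

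We claim that every path $Q$ in $\calG'-s$ that ends in $A$ and has $r(Q)\le2w$ lies in $A^*$. Otherwise, for each $j\le2w$, the last node of $Q$ outside $U_j$ belongs to $U_{j+1}$. Then $r(Q\cap U_{j+1})>r(Q\cap U_j)$. Since $r(Q\cap U_1)\ge1$, this forces $r(Q)>2w$.

Now let $v$ and $A_1,\dots,A_m$ satisfy (i) and (ii), with $m\ge2$. Call a path of $\calG$ ending at $v$ \emph{critical} if it avoids at most one of the $A_i$, but avoids at least two once its first node is removed. The node $v$ lies in no $A_i$. So, by (ii), every $s,v$-path has a unique critical final segment, which has at least one edge and does not contain $s$.

Let $Q$ be critical, and let $Q$ without its first node avoid $A_a$ and $A_b$, $a\ne b$. The first node lies in $A_a\cup A_b$. Each later node of $Q$ in $\calG'$ reaches $v$ while avoiding $A_a\cup A_b$, so by (ii) it is blocked by this set. Thus $r(Q)\le2w$. The claim now gives, for each $i$ and each node $u$ of $Q$,
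\begin{equation}\label{eq:star}
u\notin A_i^*\ \Longrightarrow\ \text{the part of $Q$ from $u$ to $v$ avoids $A_i$.}
\end{equation}

We build an in-tree $\tau$ in $\calG$, with root $v$, all of whose leaf paths are critical. Start with the critical segments of $d$ internally-disjoint $s,v$-paths. For $i=1,\dots,m$ in turn, use (i) to choose an $s,v$-path avoiding $A_i^*$. Follow it up to its first node $u$ in $\tau$, and continue along $\tau$ to $v$. By~\eqref{eq:star}, the resulting path avoids $A_i$. If $u$ is a leaf, its leaf path already avoids $A_i$. If not, the tree path from $u$ avoids two of the sets. The critical segment of the new path then starts strictly before $u$, and we add it to $\tau$. Old leaves remain leaves.

In the end, each $A_i$ is avoided by a leaf path, no leaf path avoids two of them, and $\tau$ has at least $d$ branches. Walk from $v$ to a leaf, choosing a uniformly random parent in $\tau$ at each node. Let $p_i$ be the probability that the walk avoids $A_i$. Then $\sum_ip_i\le1$.

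Call an in-tree \emph{open} if some leaf path avoids $A_i$. In an open in-tree containing $a$ nodes of $A_i$, the walk avoids $A_i$ with probability at least $2^{-a}$. This is trivial for a single node. Otherwise, suppose that $j\ge1$ of the $k$ branches are open. Each of the other branches contains a node of $A_i$, so by induction the probability is at least $(j/k)2^{-(a-k+j)}$. This is at least $2^{-a}$, because $k/j\le1+k-j\le2^{k-j}$.

Finally, let $\tau$ have $k\ge d$ branches. If $k>w$, then $p_i\ge1-w/k\ge1/(w+1)$. If $k\le w$, then either some branch misses $A_i$, or every branch contains at most $w-k+1$ of its nodes. In both cases $p_i\ge1/(k2^{w-k+1})$. The number $k2^{w-k+1}$ is nonincreasing in the integer $k\ge1$, and equals $w+1$ at $k=w+1$. Hence $p_i\ge1/(d\,2^{w-d+1})$ always, which bounds $m$.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:ss}]
For 1), take $B(A)=A$ and fix $d$ internally-disjoint $s,v$-paths. By (i), $v\notin A_i$, so at least $d-w$ of these paths avoid $A_i$. By (ii), $m(d-w)\le d$. This gives a $(w,\lfloor d/(d-w)\rfloor)$-cover, and Lemma~\ref{lem:code} applies. Parts 2) and 3) follow in the same way from Lemmas~\ref{lem:cat} and~\ref{lem:two}. The last statement uses $d=1$ and $E_c\ge\Lambda-c$.
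\end{IEEEproof}

\section{Networks that Need Trusted Nodes}\label{sec:conv}

The bounds in this section hold for all codes, linear or not. Put $\eta=\binom{d+1}{2}-1$, and let
\[
m(d,w)=\begin{cases}\lfloor d/(d-w)\rfloor,& d>w,\\ 2^{\,w+2-\max\{d,2\}},& d\le w.\end{cases}
\]

\begin{theorem}\label{thm:conv-ss}
For all $n\ge d\ge1$, there is a $d$-diverse network with $\Lambda=n$ and
\[
\CSS\le\eta+\Lambda/m(d,w).
\]
For all $n\ge1$, there is also an acyclic network with $\Lambda=n+w$ and $\CSS\le(\Lambda-w)/2^w$.
\end{theorem}

\medskip
\begin{theorem}\label{thm:conv-oa}
For all $n\ge d\ge1$ and $D\ge0$, there is a $d$-diverse network with $\Lambda=n$ and
\[
\COA\le\eta+2D+\Lambda\Big/\tbinom{w+D}{w}.
\]
\end{theorem}
\medskip

The choice $D=\lfloor\sqrt{\Lambda/2}\rfloor$ gives $\COA\le\eta+\sqrt{8\Lambda}$, even for $w=1$. For fixed $d$ and $w$, the choice $D=\lceil\Lambda^{1/(w+1)}\rceil$ gives $\COA=O(\Lambda^{1/(w+1)})$. Combining the four theorems yields the answer to our question.

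\medskip
\begin{corollary}\label{cor:main}
Fix $w$, and let $\Lambda$ be sufficiently large.
\begin{enumerate}
\item In the OA model, every $d$-diverse network supports rate $\Lambda-2w$ if $d\ge\sqrt{2\Lambda}+2w$. Some do not if $d\le\sqrt{2\Lambda}-3$.
\item In the SS model, every $d$-diverse network supports rate $\Lambda-w$ if and only if $d\ge2w+1$.
\item Fix $d$ with $d>w$ or $d\le2$. Over $d$-diverse networks, and also over $d$-connected networks, the infimum of $\CSS$ is $\Lambda/m(d,w)+O(1)$. Over all networks it is $\Lambda/2^w+O(1)$.
\end{enumerate}
For $w=1$ and every $\Lambda\ge2$, the minimum of $\CSS$ over all networks is exactly $(\Lambda-1)/2$.
\end{corollary}
\begin{IEEEproof}
If $d\le\sqrt{2\Lambda}-3$, then $\eta+\sqrt{8\Lambda}\le\Lambda-\frac12\sqrt{2\Lambda}+4$, which is eventually less than $\Lambda-2w$. This and Theorem~\ref{thm:oa} give 1). The rest follows from Theorems~\ref{thm:ss} and~\ref{thm:conv-ss}. For 2), note that $m(d,w)\ge2$ when $d\le2w$. For 3), note that $d\,2^{w-d+1}=2^w$ when $d\le2$. For the last statement, note that $\Cat_2=2$.
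\end{IEEEproof}

\subsection{A Product Construction}

A \emph{template} $\calH$ is an acyclic graph without parallel edges, with a node $o$ that is reachable from every node. Its parentless nodes are called \emph{inputs}. Each input has at most one color from $\{1,\dots,m\}$, and every color occurs. Let $I_u$ be the set of colors of the inputs that reach $u$, including $u$ itself.

A \emph{line in direction $i$} is a set of $n$ points of $\{1,\dots,n\}^m$ that agree outside coordinate $i$. The network $\calH[n]$ consists of the source and the following nodes.
\begin{itemize}
\item \emph{Copies} $u_x$, for $u\in\calH$ and $x\in\{1,\dots,n\}^m$, where $u_x$ and $u_{x'}$ are the same node if $x$ and $x'$ agree on $I_u$. The node $u_x$ receives one edge from $p_x$ for each parent $p$ of $u$. Each copy of an input receives one edge from $s$.
\item \emph{Outlets} $z_x$, each receiving one edge from $o_x$.
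\item \emph{Helpers} $h_1,\dots,h_{d-1}$. The helper $h_j$ receives $d-j+1$ edges from $s$ and one from each earlier helper. Every helper sends one edge to each outlet and to each copy of an input.
\item \emph{Sinks} $t_\ell$, one for each line $\ell$. The sink $t_\ell$ receives one edge from each $z_x$ with $x\in\ell$.
\end{itemize}

Let $\ell$ have direction $i$. As $x$ runs over $\ell$, the nodes $u_x$ are all distinct if $i\in I_u$, and all equal otherwise. The copies of a path from an input of color $i$ to $o$ are thus disjoint, and $\Lambda=n$. If $n\ge d$ and all non-input copies have at least $d$ parents, the network is $d$-diverse.

Let $Z$ denote the symbols sent from $s$ to the helpers, so that $H(Z)\le\eta N$. Let $O_x$ denote the symbols sent from $o_x$ to $z_x$, and put $O_\ell=(O_x)_{x\in\ell}$.

We will use one averaging fact. Suppose that numbers $J_i(x)$ satisfy $\sum_{i=1}^mJ_i(x)\le N$ for every $x$. There are $mn^{m-1}$ lines, so some line $\ell$, of some direction $i$, has
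\begin{equation}\label{eq:avg}
\sum_{x\in\ell}J_i(x)\le nN/m .
\end{equation}

\begin{example}
Let $\calH$ consist of $o$ and two inputs of different colors. A relay $o_x$ whose two parents describe different messages cannot tell which is honest. Its single outgoing edge therefore serves at least one of them at rate at most $1/2$. The product construction supplies a sink whose $n$ relays all share one parent and, on average, serve their other parents at rate at most $1/2$.
\end{example}

\subsection{Proofs of the Upper Bounds}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv-ss}]
Let $m=m(d,w)$. If $d>w$, let $\calH$ consist of $o$ and $d$ inputs, all parents of $o$. Give each color to $d-w$ inputs and leave the rest uncolored.

If $d\le w$, put $d'=\max\{d,2\}$. Take a complete binary in-tree of depth $w+2-d'$ whose leaves have distinct colors. Add $d'-2$ uncolored inputs that are parents of all non-leaf nodes.

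In both cases $\calH[n]$ is $d$-diverse. Let $A_i$ be the set of nodes $u\in\calH$ with $i\notin I_u$ that have a child $u'$ with $i\in I_{u'}$. In both cases $|A_i|=w$.

Fix a code. Let $W$ consist of the message, all keys, and the coins of all nodes other than the copies. Let $W_0,\dots,W_m$ be independent and distributed as $W$. For each $x$, consider the following experiment on the nodes $u_x$, $u\in\calH$, all of which follow the code. An input of color $i$ receives what the source and helpers would send it if $W=W_i$. Uncolored inputs use $W_0$. Let $\tilde O_x$ be what $o_x$ then sends to $z_x$, and put $J_i(x)=I(W_i;\tilde O_x)$. Independence gives
\[
\sum_{i=1}^mJ_i(x)\le I(W_1,\dots,W_m;\tilde O_x)\le N .
\]
Choose $\ell$ and $i$ as in~\eqref{eq:avg}.

The adversary takes the nodes $u_x$ with $u\in A_i$. These are the same $w$ nodes for all $x\in\ell$. Independently for each $x\in\ell$, it simulates the part of the experiment on the nodes with $i\notin I_u$, which does not involve $W_i$. It sends the simulated symbols on its edges to the nodes $u_x$ with $i\in I_u$.

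Under this attack, $(W,O_x)$ is distributed as $(W_i,\tilde O_x)$, and the $O_x$, $x\in\ell$, are conditionally independent given $W$. Hence $I(W;O_\ell)\le nN/m$. The output of $t_\ell$ is a function of $Z$, $O_\ell$ and the part $W^\circ$ of $W$ other than $M$. As $W^\circ$ is independent of $M$,
\[
I(M;Z,O_\ell,W^\circ)\le H(Z)+I(W;O_\ell)\le(\eta+n/m)N .
\]
Fano's inequality gives the first statement.

For the second, take $d=1$, so that $\eta=0$ and $m=2^w$. For every line $\ell$, add an edge to $t_\ell$ from each of the $w$ nodes that the adversary would take for that line. These nodes are the roots of disjoint subtrees, so $\Lambda=n+w$. The adversary sends zeros on its new edges, and the bound $n/2^w$ is unchanged.
\end{IEEEproof}

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv-oa}]
Define an ordered binary in-tree $\tau(a,b)$ recursively. It is a single node if $ab=0$. Otherwise its left branch is $\tau(a,b-1)$ and its right branch is $\tau(a-1,b)$. Let $\calH=\tau(w,D)$, with distinct colors on its $m=\binom{w+D}{w}$ leaves. A \emph{sibling} of a leaf path is a node off the path that is a parent of a node on it. Each leaf path has at most $w$ left siblings and at most $D$ right siblings. Take $\calH[n]$, and add an edge from each helper to each non-input copy. The network is $d$-diverse and has $\Lambda=n$.

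Fix a deterministic code and a point $x$. Let $Y_u$ denote everything that $u_x$ receives when there is no attack. It is a function of $M$. If $u$ has left parent $l$ and right parent $p$, the code gives a function $\phi_u$ with $Y_u=\phi_u(Y_l,Y_p,Z)$. Define side information recursively by
\[
\Sigma_o=Z,\qquad \Sigma_p=\Sigma_u,\qquad \Sigma_l=(Y_p,\Sigma_u).
\]
Define also a random map $\Phi_u$ with input $(Y_u,\Sigma_u)$, as follows.
\begin{itemize}
\item $\Phi_o$ returns what $o_x$ sends to $z_x$ on receiving $Y_o$.
\item $\Phi_l$ applies $\Phi_u$ to $(\phi_u(Y_l,Y_p,Z),\Sigma_u)$.
\item $\Phi_p$ draws $Y_l'$ from the conditional law of $Y_l$ given $(Y_p,\Sigma_u)$, and applies $\Phi_u$ to $(\phi_u(Y_l',Y_p,Z),\Sigma_u)$.
\end{itemize}
Let $G_u=\Phi_u(Y_u,\Sigma_u)$ and $J_u(x)=I(Y_u;G_u\mid\Sigma_u)$. By construction, $(Y_l,\Sigma_l,G_l)$ has the law of $(Y_l,\Sigma_l,G_u)$, and $(Y_p,\Sigma_p,G_p)$ has the law of $(Y_p,\Sigma_u,G_u)$. Therefore
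\begin{align*}
J_l(x)+J_p(x)&=I(Y_l;G_u\mid Y_p,\Sigma_u)+I(Y_p;G_u\mid\Sigma_u)\\
&=I(Y_l,Y_p;G_u\mid\Sigma_u)=J_u(x).
\end{align*}
The last equality holds because, given $\Sigma_u$, the variable $Y_u$ is a function of $(Y_l,Y_p)$ and $G_u$ depends on this pair only through $Y_u$. Summing over the leaves $i$ gives $\sum_iJ_i(x)=J_o(x)\le N$. Choose $\ell$ and $i$ as in~\eqref{eq:avg}.

The adversary takes the copies of the left siblings of the leaf path of $i$. They are the same for all $x\in\ell$, and there are at most $w$ of them. Knowing $M$, it evaluates $\Phi_i(Y_i,\Sigma_i)$ before the session, independently for each $x\in\ell$. Whenever this evaluation draws some $Y_l'$, the node $l_x$ sends to $u_x$ what it would send on receiving $Y_l'$. The helpers and the copies of the right siblings have no adversarial ancestors. Hence $O_x=\Phi_i(Y_i,\Sigma_i)$, and the $O_x$, $x\in\ell$, are conditionally independent given $M$.

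The variable $\Sigma_i$ is the same for all $x\in\ell$. It consists of $Z$ and at most $D$ variables $Y_p$. Given $Z$, each of these is determined by the symbols on at most two edges. The output of $t_\ell$ is a function of $\Sigma_i$ and $O_\ell$, and
\begin{align*}
I(M;\Sigma_i,O_\ell)&\le H(\Sigma_i)+\sum_{x\in\ell}I(M;O_x\mid\Sigma_i)\\
&=H(\Sigma_i)+\sum_{x\in\ell}J_i(x)\le\Big(\eta+2D+\frac nm\Big)N .
\end{align*}
Fano's inequality completes the proof.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

Parent diversity can take the place of trusted nodes. In acyclic networks, about $\sqrt{2\Lambda}$ parents per node, plus $2w$, preserve the rate of the broadcast transformation against an omniscient adversary. Against a causal adversary, $2w+1$ suffice. Below these thresholds, up to an additive $O(w)$ in the first case, there are networks with large $\Lambda$ in which no code recovers that rate.

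Some questions remain open. In the SS model with $3\le d\le w$, our bounds on the worst-case loss differ by a factor $d/2$. For $w\ge2$, we do not know whether every network supports rate $(\Lambda-w)/2^w$ exactly. In the OA model, Theorem~\ref{thm:oa} covers only acyclic networks, and for fixed $d$ we have no lower bound that matches $O(\Lambda^{1/(w+1)})$. Finally, relaying tags along all paths costs no rate in the limit but requires very long sessions, and a more economical method would be useful.

\end{document}
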